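# Layer Selection in Linearized Fine-Tuning Takes Doubly Exponentially Many Risk Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

In linearized fine-tuning, each trainable layer adds a positive semidefinite term to the neural tangent kernel. Recent work bounds the resulting change in risk through the relative size $\eta$ of the added kernel, and selects layers by scoring all subsets. We determine how far this search can be shortened if the score is improved to the exact risk. With $L$ candidate layers and $\sqrt\eta\gg\ln\ln L$, the optimal number $Q$ of evaluations satisfies
$$\ln\ln Q=(1+o(1))\min\Big\{\frac{\pi^2}{8}\sqrt\eta,\ \ln L\Big\}.$$
The same law governs predicting the risk ratio of every subset to within $0.01$, and finding half of the layers that reduce the risk by 1% when some half reduces it by 99%. The cost becomes exponential in $L$ at the threshold $\eta=(64/\pi^4)\ln^2L$, and is $2^{L-o(L)}$ far above it. The lower bound is unconditional and applies to adaptive randomized algorithms that know every kernel matrix. We also show that varying the regularization between evaluations removes one of the two exponentials.

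## 1 Introduction

Parameter-efficient fine-tuning updates a small part of a pretrained model, so someone has to decide which part. When the model stays close to its linearization, fine-tuning is described by regression with the neural tangent kernel (NTK) [2, 3]. Choosing layers then means choosing which layer-wise kernels to add together.

Rahimi Afzal et al. [1] turn this description into a selection method. Their Theorem 7 predicts from eigenvalues the ratio of the risks with and without a set of candidate layers. The error factor depends on the condition number $c$ of the base kernel and the relative size $\eta$ of the added kernel, and it diverges as $\eta$ approaches $1$. Their Algorithm 2 computes the resulting score for every subset. One would like both a better score and a shorter search.

In this paper, we grant the best possible score, the exact risk, and ask how many subsets must still be scored to choose well under a budget. Equivalently, we count the trial fine-tuning runs that are needed when each run reports its final risk.

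The closest earlier work concerns subset selection in regression. Das and Kempe [4] analyze greedy selection through weak submodularity and obtain an approximation factor that depends on the conditioning. Computational hardness is shown in [5] and, in terms of the restricted condition number, in [6]. Both rest on complexity assumptions, and neither bounds the number of evaluations. Unconditional query lower bounds are known for submodular functions [7, 8], weakly submodular functions [9], and inexact oracles [10]. They hide a random set inside a function that appears to depend only on cardinality, and we use the same device. In those works the hard function can be defined piecewise. A kernel risk is much more rigid: for fixed $\eta$ and $c$, we show that polynomially many exact evaluations predict it everywhere. Our main task is therefore to find how large $\eta$ must be before exact hiding becomes possible.

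Uniform prediction on the hypercube is studied in [11] for functions that are exactly low-degree or sparse. Kernel risks need be neither. Our predictor combines low-degree Fourier estimation [12] with analytic continuation in the manner of Barvinok [13]. The extra exponential comes from the cost of continuing an analytic function along a strip, as quantified by Trefethen [14]. We show that kernel risks attain this cost, including its leading constant. We know of no earlier determination of the evaluation complexity of this problem. Our contributions are:

- We give a nonadaptive predictor for the risks of all $2^L$ subsets, accurate to any tolerance and valid for every $\eta$.
- We prove a realization theorem: every sufficiently small analytic perturbation of a fixed baseline is exactly a kernel risk.
- We use it to prove a lower bound that matches the predictor, with the constant $\pi^2/8$ in the top exponent.
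- We show that evaluations with adjustable regularization are exponentially more efficient, and that they must train $\Theta(\sqrt\eta)$ layers together.

We define the problem in §2. The upper bound is in §3, the lower bound in §4, and adjustable regularization in §5. We conclude in §6. All proofs are in the appendices.

## 2 Problem Formulation

Let $\mathbf K\succeq0$ be the $n\times n$ NTK of the parameters that are always trained. Let $\mathbf S_1,\dots,\mathbf S_L\succeq0$ be the kernels of the candidate layers, $\mathbf Y\ne0$ the label vector, and $\sigma>0$ the ridge parameter. Write $\mathbf A=\mathbf K+\sigma\mathbf I$ and $\mathbf S_C=\sum_{l\in C}\mathbf S_l$. As in [1], the empirical risk of training the layers $C\subseteq[L]$ and its risk ratio are
$$\mathcal R(C)=\sigma^2\|(\mathbf A+\mathbf S_C)^{-1}\mathbf Y\|^2,\qquad F(C)=\frac{\mathcal R(C)}{\mathcal R(\emptyset)}.$$
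We assume
$$\kappa(\mathbf A)\le c,\qquad \|\mathbf A^{-1/2}\mathbf S_{[L]}\mathbf A^{-1/2}\|\le\eta, \tag{1}$$
where $\kappa$ is the condition number. The definition of $\eta$ in [1] has $\mathbf K$ in place of $\mathbf A$, which does not affect our results (Appendix G).

An algorithm knows $\mathbf K$, $\sigma$ and every $\mathbf S_l$, so all spectral scores are free. It learns about $\mathbf Y$ through *evaluations*: it names a subset $C$ of any size and receives $F(C)$ exactly. For $\varepsilon\in(0,1)$, we consider two tasks.

- **Selection.** Given a budget $\ell$, return $C$ with $|C|\le\ell$ and $F(C)\le\min_{|C'|\le\ell}F(C')+\varepsilon$.
- **Prediction.** Return a function $\widetilde F$ with $\max_C|\widetilde F(C)-F(C)|\le\varepsilon/2$.

Let $Q_{\rm sel}$ and $Q_{\rm pred}$ be the smallest numbers of evaluations with which an adaptive randomized algorithm succeeds, with probability at least $2/3$, on every instance satisfying (1). Computation is free. Minimizing $\widetilde F$ solves selection, so
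$$Q_{\rm sel}\le Q_{\rm pred}\le2^L.$$

## 3 Random Subsets Predict Every Layer Choice

We begin with the upper bound. Its algorithm does not use the kernel matrices.

**Theorem 1.** *Let*
$$\Lambda=\exp\Big(\frac{\pi^2}8\big(\sqrt{1+\eta}+1\big)\Big),\qquad D=\Big\lceil\Lambda\ln\frac{64c(1+\eta)\Lambda}{\varepsilon}\Big\rceil.$$
*Evaluations at independent uniformly random subsets achieve*
$$Q_{\rm pred}\le\Big\lceil32c^2\Lambda^2\varepsilon^{-2}(L+2)\big(e(L+1)\big)^{2D}\Big\rceil.$$

*Proof.* See Appendix B.

For fixed $\eta$, $c$ and $\varepsilon$, this is polynomial in $L$. No such bound holds for general monotone submodular functions [7].

To see where $\Lambda$ comes from, consider the mean of $F$ over random subsets that have correlation $\sin\phi$ with a target $C$. Uniform samples describe this mean near $\phi=0$, and $F(C)$ is its value at $\phi=\pi/2$. It is analytic in a strip of half-width $w\approx2/\sqrt\eta$. Continuing it over the distance $\pi/2$ takes about $e^{\pi^2/(4w)}$ Taylor coefficients.

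## 4 The Useful Layers Can Be Hidden Exactly

Theorem 1 uses little beyond analyticity. An algorithm might hope to do better by using positivity of the kernels, adaptivity, or the exactness of the answers. We show that none of these improves the top exponent.

Let $L=2N$, and let $T\subset[L]$ be a hidden set of $N$ layers. We describe a subset $C$ by
$$a=\frac{|C\cap T|}N=\sin^2\frac\varphi2,\qquad b=\frac{|C\setminus T|}N=\sin^2\frac{\varphi'}2,\qquad m=\frac{a+b}2, \tag{2}$$
with $\varphi,\varphi'\in[0,\pi]$. The quantity $m=|C|/L$ does not depend on $T$.

We call $f:[0,1]^2\to\mathbb R$ *realizable* if, for every $N$ and $T$, the map $C\mapsto f(a,b)$ is the risk ratio of an instance satisfying (1) with $\mathbf A=\mathbf I$.

Through (2), a continuous function $p$ on the square becomes a function of $(\varphi,\varphi')$ that is even and $2\pi$-periodic in each variable. With Fourier coefficients $\hat p(\mathbf k)$ and $|\mathbf k|=\max(|k_1|,|k_2|)$, define
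$$\|p\|_v=\sum_{\mathbf k\in\mathbb Z^2}(1+|\mathbf k|)^{12}e^{v|\mathbf k|}\,|\hat p(\mathbf k)|.$$

**Theorem 2.** *Let $\eta>1$ and $v=4/(\sqrt\eta-1)$. There is a function $B:[0,1]\to[0,1]$ such that $B(m)+p(a,b)$ is realizable whenever $p(0,0)=0$ and $\|p\|_v\le10^{-5}$.*

*Proof.* See Appendix C.

We use Theorem 2 as a correction tool. We first build an instance that rewards the choice of $T$ but leaks a little information about $T$ at other subsets. We then cancel the leak exactly on almost all subsets. Since the radius $10^{-5}$ does not shrink with $\eta$, the correction uses only a small fraction of $\|\mathbf Y\|^2$, and the reward survives.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$, $\alpha\in(0,\pi)$ and $0<\gamma<\pi(\pi-\alpha)/8$. The following hold for all sufficiently large $\eta$.*

*(i) For every even $L\le e^{\gamma\sqrt\eta}$, there is one collection of kernels satisfying (1) with $c=1$, together with unit label vectors $\mathbf Y_T$ indexed by the sets $T$ of size $L/2$, whose risk ratios satisfy $F_T(T)\le\varepsilon$. If $T$ is uniformly random, every algorithm that makes $Q$ exact evaluations and returns a set $C$ with $|C|\le L/2$ has*
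$$\Pr\big[F_T(C)<1-\varepsilon\big]\le(Q+1)(L+1)^2\,2^{-(1-\cos(\alpha/2))L}. \tag{3}$$

*(ii) Suppose that the answers may contain adversarial errors of size $\tau=\exp(-e^{\gamma\sqrt\eta})$. Then the same conclusions hold for every even $L$, with $n\le n_0L$ samples for some $n_0$ independent of $L$.*

*Proof.* See Appendix D.

Combining the two bounds gives our main result.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and $c\ge1$, and let $Q$ be either $Q_{\rm sel}$ or $Q_{\rm pred}$. If $L\to\infty$ and $\sqrt\eta/\ln\ln L\to\infty$, then*
$$\ln\ln Q=(1+o(1))\min\Big\{\frac{\pi^2}8\sqrt\eta,\ \ln L\Big\}.$$
*Moreover, write $\eta=\vartheta^2(64/\pi^4)\ln^2L$.*

- *If $\vartheta\in(0,1]$ is fixed, then $Q=\exp(L^{\vartheta+o(1)})$.*
- *If $\vartheta>1$ is fixed, then $\log_2Q\ge\big(1-\sin\frac{\pi}{2\vartheta}-o(1)\big)L$.*
- *If $\vartheta\to\infty$, then $Q=2^{L-o(L)}$.*

*Proof.* See Appendix E.

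Once $\eta\gg\ln^2L$, an enumeration like that of [1, Algorithm 2] is thus optimal for budgeted selection up to a factor $2^{o(L)}$. This holds even if the spectral score is replaced by the exact risk, and even if we ask for only a small part of the available improvement.

## 5 Varying the Regularization Removes One Exponential

The experiments in [1] keep $\sigma$ fixed, and the authors suggest bringing changes of $\sigma$ into layer selection. A version of this suggestion changes the complexity of the problem.

A *damped evaluation* returns the risk ratio $F(C,t)$ of the kernel $\mathbf K+t\mathbf S_C$, for a chosen $t\in(0,1]$. It corresponds to penalizing the movement of the candidate layers with strength $\sigma/t$. When $\mathbf K=0$, this is simply a change of $\sigma$. The goal is still to predict $F(C)=F(C,1)$.

**Theorem 5.** *Let $d=\lceil\sqrt{1+\eta}\,\ln(64c/\varepsilon)\rceil$. Prediction can be solved deterministically with at most $(d+1)(L+1)^d$ damped evaluations, each involving at most $d$ layers.*

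*Conversely, let $1\le r\le L$ and $r<(1-\varepsilon)\sqrt\eta/4$. No number of damped evaluations involving fewer than $r$ layers each can solve prediction.*

*Proof.* See Appendix F.

For fixed $\vartheta>1$, damping reduces the number of evaluations from $2^{\Omega(L)}$ to $e^{O(\ln^2L)}$. The converse shows that, for large $\eta$, runs on single layers or on pairs cannot predict the joint effect of layers, however their regularization is varied.

## 6 Conclusion and Limitations

The parameter $\eta$ was introduced in [1] to control the error of a spectral prediction. We showed that it also determines the cost of searching over layers with an exact predictor. That cost is doubly exponential in $\sqrt\eta$ until it reaches exhaustive search, and adjustable regularization removes one exponential.

Our bounds are worst-case and asymptotic. The hard kernels are constructed rather than measured on a language model, and we report no experiments. The lower bound for selection uses a budget, and it applies to methods that see the labels only through risk evaluations. For fixed $\eta$, we do not determine the best exponent of $L$ in Theorem 1. Appendix G discusses the assumptions further.

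## References

[1] Z. Rahimi Afzal, T. Esmaeilbeig, M. Soltanalian, and M. I. Ohannessian, "Linearization explains fine-tuning in large language models," arXiv:2602.08239, 2026.

[2] A. Jacot, F. Gabriel, and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," NeurIPS, 2018.

[3] S. Malladi, A. Wettig, D. Yu, D. Chen, and S. Arora, "A kernel-based view of language model fine-tuning," ICML, 2023.

[4] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," ICML, 2011.

[5] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," COLT, 2015.

[6] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[7] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni, "Approximating submodular functions everywhere," SODA, 2009.

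[8] U. Feige, V. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," SIAM J. Comput., 2011.

[9] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, "Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications," ICML, 2019.

[10] A. Hassidim and Y. Singer, "Submodular optimization under noise," COLT, 2017.

[11] J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae, "Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials," arXiv:2606.17319, 2026.

[12] N. Linial, Y. Mansour, and N. Nisan, "Constant depth circuits, Fourier transform, and learnability," J. ACM, 1993.

[13] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[14] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," arXiv:1908.11097, 2019.

[15] D. Voiculescu, K. Dykema, and A. Nica, *Free Random Variables*, AMS, 1992.

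[16] B. Collins, "Product of random projections, Jacobi ensembles and universality problems arising from free probability," Probab. Theory Relat. Fields, 2005.

[17] *NIST Digital Library of Mathematical Functions*, §18.17(ii).

[18] M. Karchmer and A. Wigderson, "On span programs," Structure in Complexity Theory, 1993.

[19] J. Lin, "Divergence measures based on the Shannon entropy," IEEE Trans. Inf. Theory, 1991.

## A Definitions and Lemmas

We write $\mathsf T_j$ and $\mathsf U_j$ for the Chebyshev polynomials of the two kinds, $P_j$ for the Legendre polynomials, and $\mu(g)=\int g\,d\mu$. Let $\mathcal F_{L,\eta}$ be the set of functions
$$C\mapsto\|(\mathbf I+\mathbf S_C)^{-1}\mathbf Y\|^2,\qquad\|\mathbf Y\|=1,\quad\mathbf S_l\succeq0,\quad\mathbf S_{[L]}\preceq\eta\mathbf I,$$
in any finite dimension. These are the risk ratios with $\mathbf A=\mathbf I$, and they take values in $[0,1]$. Complex Hermitian kernels give the same set, by identifying $\mathbb C^n$ with $\mathbb R^{2n}$.

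**Lemma 1.** *The set $\mathcal F_{L,\eta}$ is convex and compact. Finitely many of its members can always be represented with the same kernels and different labels. If $G\in\mathcal F_{r,\eta}$ and $l_1,\dots,l_r\in[L]$, possibly with repetitions, then the substitution $C\mapsto G(\{i:l_i\in C\})$ belongs to $\mathcal F_{L,\eta}$.*

*Proof.* Take direct sums of the kernels and use the label $\bigoplus_i\sqrt{w_i}\,\mathbf Y_i$. This gives the convex combination with weights $w_i$, and the kernels do not depend on the weights.

For compactness, compress the kernels to the span of the vectors $\mathbf z_C=(\mathbf I+\mathbf S_C)^{-1}\mathbf Y$, which contains $\mathbf Y=\mathbf z_\emptyset$. Compression preserves the constraints and the equations $(\mathbf I+\mathbf S_C)\mathbf z_C=\mathbf Y$. Dimension $2^L$ therefore suffices, and $\mathcal F_{L,\eta}$ is a continuous image of a compact set.

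For substitution, give layer $l$ the sum of the kernels of $G$ over the indices $i$ with $l_i=l$. ∎

In particular, mixtures and pointwise limits of realizable functions are realizable.

We use two published facts. The first is the limiting law for two random projections ([15, Example 3.6.7]; see also [16, §3.2]). Compress an orthogonal projection of relative rank $a$ to a Haar-random complex subspace of relative dimension $\omega\in(0,1)$. As the dimension grows, the expected eigenvalue distribution of the compression converges weakly to a probability measure $\mu_{\omega,a}$ with mean $a$, where
$$\omega\,\mu_{\omega,a}=(\omega-a)_+\delta_0+(a+\omega-1)_+\delta_1+\frac{\sqrt{(u_+-u)(u-u_-)}}{2\pi u(1-u)}\mathbf 1_{[u_-,u_+]}\,du \tag{4}$$
and $u_\pm=a+\omega-2a\omega\pm2\sqrt{a\omega(1-a)(1-\omega)}$. We add the conventions
$$\mu_{0,a}=\delta_0,\qquad\mu_{1,a}=(1-a)\delta_0+a\delta_1.$$

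The second is Gegenbauer's product formula with parameter $3/2$ [17]. For $j\ge1$ and $x,z\in[-1,1]$,
$$\int_0^\pi P_j'\Big(xz+\sqrt{(1-x^2)(1-z^2)}\cos\theta\Big)\sin^2\theta\,d\theta=\frac{\pi P_j'(x)P_j'(z)}{j(j+1)}. \tag{5}$$

For $j\ge0$ and $g\in C^1[0,1]$, put
$$\Psi_j(a)=\int_0^aP_j(1-2u)\,du,\qquad\nu_j(g)=\int_0^1g'(u)P_j(1-2u)\,du.$$
Also put $\Psi_{-1}=1$ and $\nu_{-1}(g)=g(0)$.

**Lemma 2.** *For $j\ge1$, $a\in[0,1]$ and $g\in C^1[0,1]$,*
$$\int_0^12\omega\,P_j'(1-2\omega)\big(\mu_{\omega,a}(g)-\mu_{1,a}(g)\big)\,d\omega=\Psi_j(a)\,\nu_j(g).$$

*Proof.* Both sides vanish for affine $g$, so we may assume $g(0)=g(1)=0$. Then only the density in (4) contributes. Set $x=1-2a$, $y=1-2\omega$ and $z=1-2u$. A direct expansion gives
$$4(u_+-u)(u-u_-)=(1-x^2)(1-z^2)-(y-xz)^2=:\Delta.$$
Substituting $y=xz+\sqrt{(1-x^2)(1-z^2)}\cos\theta$ and using (5), the left side of the lemma equals
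$$\int_0^1\frac{g(u)}{\pi(1-z^2)}\int_{-1}^1P_j'(y)\sqrt{\Delta_+}\,dy\,du=\frac{(1-x^2)P_j'(x)}{j(j+1)}\int_0^1g(u)P_j'(1-2u)\,du.$$
The first factor is $2\Psi_j(a)$ by Legendre's differential equation. The second is $\nu_j(g)/2$ by integration by parts. ∎

The next lemma uses the standard span program for graph connectivity [18].

**Lemma 3.** *Let $\mathsf f:2^{[r]}\to\{0,1\}$ be increasing and nonconstant. There are $G_\eta\in\mathcal F_{r,\eta}$ with $G_\eta\to1-\mathsf f$ as $\eta\to\infty$.*

*Proof.* Join a source to a sink by internally disjoint paths, one for each minimal set on which $\mathsf f=1$. Label the edges of each path by the elements of its set. Fix $\xi>0$. Assign the vector $\xi\mathbf Y$ to the source, $0$ to the sink, and orthonormal vectors orthogonal to $\mathbf Y$ to the $M$ inner vertices. Let $\mathbf X_i$ be the sum of $\mathbf w\mathbf w^\top$ over the edges labeled $i$, where $\mathbf w$ is the difference of the two endpoint vectors.

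Take $\mathbf S_i=\eta\mathbf X_i/\|\mathbf X_{[r]}\|$. As $\eta\to\infty$, the risk ratio at $C$ tends to the squared norm of the projection of $\mathbf Y$ onto $\ker\mathbf X_C$.

If $\mathsf f(C)=1$, the differences along a complete path sum to $\xi\mathbf Y$, so the limit is $0$. If $\mathsf f(C)=0$, add to $\mathbf Y$ the vectors of the inner vertices reachable from the source through $C$, each multiplied by $\xi$. The result lies in $\ker\mathbf X_C$, so the limit is at least $1/(1+M\xi^2)$. Letting $\xi\to0$ slowly enough with $\eta$ proves the claim. ∎

Define the *band*
$$\mathcal B_\alpha=\{(a,b)\in[0,1]^2:|\varphi-\varphi'|\le\alpha\}.$$

**Lemma 4.** *For fixed $C$ and uniformly random $T$ of size $N=L/2$,*
$$\Pr[(a,b)\notin\mathcal B_\alpha]\le(L+1)^2\,2^{-(1-\cos(\alpha/2))L}.$$

*Proof.* Let $\mathsf h$ be the binary entropy in bits. Each of the at most $L+1$ possible pairs $(a,b)$ has probability
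$$\binom N{aN}\binom N{bN}\Big/\binom L{mL}\le(L+1)\,2^{-LI},\qquad I=\mathsf h(m)-\frac{\mathsf h(a)+\mathsf h(b)}2.$$
Here $I$ is the mutual information between a fair bit $Z$ and a Bernoulli variable $X$ whose mean is $a$ or $b$ according to $Z$. Write $I=1-H(Z\mid X)$ and use $\mathsf h(t)\le2\sqrt{t(1-t)}$ (see [19]). This gives
$$I\ge1-\sqrt{ab}-\sqrt{(1-a)(1-b)}=1-\cos\frac{\varphi-\varphi'}2.$$
Summing over the pairs outside the band proves the claim. ∎

## B Proof of Theorem 1

**Expansion by degree.** Put $s=\sqrt{1+\eta}$ and $q=(s-1)/(s+1)$. Then $\eta=4q/(1-q)^2$ and $q\le e^{-2/s}$. Let $\mathbf M_C=\mathbf A^{-1/2}\mathbf S_C\mathbf A^{-1/2}$ and $\mathbf u=\mathbf A^{-1}\mathbf Y/\|\mathbf A^{-1}\mathbf Y\|$. The spectrum of $\mathbf M_C$ lies in $[0,\eta]$, and
$$F(C)=\|\mathbf A^{-1/2}(\mathbf I+\mathbf M_C)^{-1}\mathbf A^{1/2}\mathbf u\|^2. \tag{6}$$
Conjugation by $\mathbf A^{1/2}$ increases operator norms by a factor of at most $\sqrt c$. In particular, $0\le F\le c$.

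The Poisson kernel identity gives
$$\frac1{1+z}=\frac1s\Big(1+2\sum_{j\ge1}q^j\,\mathsf T_j(1-2z/\eta)\Big),\qquad0\le z\le\eta.$$
Identify $C$ with its sign vector $x\in\{-1,1\}^L$, in which $\mathbf M_C$ is affine. Inserting the series in (6) and collecting terms by total index gives $F=\sum_{d\ge0}F_d$, where
$$\deg F_d\le d,\qquad\max_x|F_d(x)|\le4c(d+1)q^d/s^2.$$

**Analyticity in a strip.** Write $F(x)=\sum_J\hat F(J)x^J$ with $x^J=\prod_{l\in J}x_l$. For $\rho\in\mathbb C$, define
$$\mathcal N_\rho F(x)=\sum_J\rho^{|J|}\hat F(J)x^J.$$
For $\rho\in[-1,1]$ this is an averaging operator. Thus $\rho\mapsto\mathcal N_\rho F_d(x)$ is a polynomial of degree at most $d$, bounded on $[-1,1]$ by $\max|F_d|$. Bernstein's growth inequality for polynomials gives
$$|\mathcal N_{\sin\phi}F_d(x)|\le e^{d|\operatorname{Im}\phi|}\max|F_d|.$$
Set $w=2/(s+1)\le1$. Then $qe^w\le e^{-1/s^2}\le1-1/(2s^2)$. Summing over $d$, we obtain
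$$|\mathcal N_{\sin\phi}F(x)|\le16cs^2\qquad\text{for }|\operatorname{Im}\phi|\le w.$$

**Continuation.** The map $\phi(\zeta)=(4w/\pi)\operatorname{artanh}\zeta$ sends the unit disc into this strip. It takes the value $\pi/2$ at $\zeta_*=\tanh(\pi^2/(8w))$, and
$$1-\zeta_*\ge e^{-\pi^2/(4w)}=1/\Lambda.$$
The function $\zeta\mapsto\mathcal N_{\sin\phi(\zeta)}F(x)$ equals $F(x)$ at $\zeta_*$. By Cauchy's estimate, its Taylor coefficients at $0$ are bounded by $16cs^2$. Let $F^{(D)}(x)$ be its Taylor polynomial of degree $D$, evaluated at $\zeta_*$. Then
$$|F(x)-F^{(D)}(x)|\le16cs^2\Lambda e^{-D/\Lambda}\le\varepsilon/4.$$
By linearity, $F^{(D)}(x)=\sum_J\lambda_{|J|}\hat F(J)x^J$, where $\lambda_j$ is the same truncation of $\sin^j\phi(\zeta)$. Since $\phi(0)=0$, we have $\lambda_j=0$ for $j>D$. Since $|\sin\phi|\le e$ in the strip, we have $|\lambda_j|\le e^j\Lambda$.

**Sampling.** Draw $y_1,\dots,y_Q$ independently and uniformly from $\{-1,1\}^L$, and return
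$$\widetilde F(x)=\frac1Q\sum_{i=1}^QF(y_i)\sum_{|J|\le D}\lambda_{|J|}\,y_i^Jx^J.$$
Each summand has mean $F^{(D)}(x)$ and absolute value at most $V=c\Lambda(e(L+1))^D$. By Hoeffding's inequality and a union bound over $x$,
$$\Pr\Big[\max_x|\widetilde F(x)-F^{(D)}(x)|>\varepsilon/4\Big]\le2^{L+1}\exp\Big(-\frac{Q\varepsilon^2}{32V^2}\Big).$$
For the stated $Q$, this is at most $2e^{-2}<1/3$. ∎

## C Proof of Theorem 2

We build a family of realizable functions, average it to obtain the baseline, and perturb the averaging weights.

**Step 1: a realizable family.** For $\omega,\omega'\in[0,1]$, let
$$\psi(u,u')=\Big(1+\frac\eta2(u+u')\Big)^{-2},\qquad f_{\omega,\omega'}(a,b)=\iint\psi\,d\mu_{\omega,a}\,d\mu_{\omega',b}.$$
We claim that $f_{\omega,\omega'}$ is realizable.

Split $\mathbb C^{NM}$ into $N$ coordinate blocks of dimension $M$, indexed by $T$. For $\omega>0$, let $\mathbf X_l$ be the compression of the $l$-th block projection to a common Haar-random subspace of dimension $\lceil\omega NM\rceil$. For $\omega=0$, let $\mathbf X_l$ be the $1\times1$ zero matrix. In both cases $\sum_l\mathbf X_l\preceq\mathbf I$. Define $\mathbf X_l'$ for $l\notin T$ in the same way, independently and with parameter $\omega'$. Set
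$$\mathbf S_l=\frac\eta2\mathbf X_l\otimes\mathbf I\quad(l\in T),\qquad\mathbf S_l=\frac\eta2\mathbf I\otimes\mathbf X_l'\quad(l\notin T).$$
These kernels sum to at most $\eta\mathbf I$. The expected normalized trace of $(\mathbf I+\mathbf S_C)^{-2}$ is a mixture of risk ratios, with $\mathbf Y$ ranging over an orthonormal basis. By (4), it converges to $f_{\omega,\omega'}(a,b)$ as $M\to\infty$. Lemma 1 proves the claim.

**Step 2: the baseline.** Let $\omega,\omega'$ be independent with law $\frac13(\delta_0+2\omega\,d\omega+\delta_1)$, and put $\bar f=\mathbb Ef_{\omega,\omega'}$. Lemma 2 with $j=1$ gives
$$\int_0^12\omega\,\mu_{\omega,a}\,d\omega=(1-a)^2\delta_0+2a(1-a)\,\mathrm{Unif}[0,1]+a^2\delta_1.$$
Hence $\mathbb E\mu_{\omega,a}$ is the law of $W_1X_1+W_2X_2$. Here $X_1,X_2$ are independent Bernoulli$(a)$ variables. Independently of them, $(W_1,W_2)$ equals $(0,0)$, $(1,0)$ or $(W,1-W)$ with probability $1/3$ each, where $W$ is uniform on $[0,1]$.

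Let $(W_3,W_4)$ be an independent copy of $(W_1,W_2)$, and define on $\{0,1\}^4$
$$G(x)=\mathbb E\,\psi(W_1x_1+W_2x_2,\;W_3x_3+W_4x_4).$$
This is a mixture of instances with scalar kernels $\eta W_i/2$, so $G\in\mathcal F_{4,\eta}$.

Substitute four independent uniform layers from $[L]$ into $G$ and average. The result depends only on $m$, and we call it $B(m)$. With probability $1/16$, the first two layers lie in $T$ and the last two lie outside it. Conditioning on this event and on its complement gives
$$B(m)=\tfrac1{16}\bar f(a,b)+\tfrac{15}{16}\check f(a,b),\qquad\check f\text{ realizable}. \tag{7}$$

**Step 3: perturbing the weights.** Define $h_{-1}=3\cdot\mathbf 1_{\{0\}}$ and $h_0=3(\mathbf 1_{\{1\}}-\mathbf 1_{\{0\}})$. For $j\ge1$, define
$$h_j(0)=0,\qquad h_j(\omega)=3P_j'(1-2\omega)\ \ (0<\omega<1),\qquad h_j(1)=-\int_0^12\omega\,h_j(\omega)\,d\omega.$$
Then $\mathbb Eh_j(\omega)=0$ for $j\ge0$. For every $j\ge-1$,
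$$\mathbb E\big[h_j(\omega)\,\mu_{\omega,a}(g)\big]=\Psi_j(a)\,\nu_j(g).$$
This is immediate for $j\le0$ and is Lemma 2 for $j\ge1$.

Fix $d\ge1$ and let $-1\le j,k<d$. Since $|P_j'|\le j(j+1)/2$ on $[-1,1]$, we have $|h_j|\le3d^2$. With $g_t(u)=e^{-t\eta u/2}$, we can write $\psi(u,u')=\int_0^\infty te^{-t}g_t(u)g_t(u')\,dt$. Therefore
$$\mathbb E\big[h_j(\omega)h_k(\omega')f_{\omega,\omega'}\big]=\Gamma_{jk}\Psi_j(a)\Psi_k(b),\qquad\Gamma_{jk}=\int_0^\infty te^{-t}\nu_j(g_t)\nu_k(g_t)\,dt. \tag{8}$$

We bound $|\Gamma_{jk}|$ from below. Let $z=t\eta/2$. For $j\ge0$, Rodrigues' formula and $j$ integrations by parts give
$$-\nu_j(g_t)=\frac{z^{j+1}}{j!}\int_0^1e^{-zu}u^j(1-u)^j\,du\ \ge\ \mathbb E(1-Z)_+^d\ \ge\ (1-d/z)_+^d.$$
Here $Z$ is Gamma distributed with shape $j+1$ and rate $z$, and the last step is Jensen's inequality. Also $\nu_{-1}(g_t)=1$. The integrand of $\Gamma_{jk}$ thus has constant sign. Keeping only $t\ge2d/\sqrt\eta$, we get
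$$|\Gamma_{jk}|\ge e^{-2d/\sqrt\eta}\,(1-\eta^{-1/2})^{2d}\ge e^{-vd}. \tag{9}$$

**Step 4: polynomials.** Let $p$ have degree at most $d$ in each variable, with $p(0,0)=0$ and $|p|\le1$ on the square. Expand
$$p=\sum_{j,k=-1}^{d-1}p_{jk}\Psi_j(a)\Psi_k(b).$$
We have $p_{-1,-1}=0$. The other $p_{jk}$ are the coefficients of $\partial_a\partial_bp$, $\partial_ap(\cdot,0)$ and $\partial_bp(0,\cdot)$ in the shifted Legendre basis. By Markov's polynomial inequality, each derivative increases the supremum norm by a factor of at most $2d^2$. Extracting a Legendre coefficient costs a factor of at most $2d$ per variable. Hence $|p_{jk}|\le16d^6$.

Consider the function
$$1+\frac{e^{-vd}}{576\,d^{12}}\sum_{j,k}\frac{p_{jk}}{\Gamma_{jk}}h_j(\omega)h_k(\omega').$$
The sum has at most $4d^2$ terms, each bounded by $144d^{10}e^{vd}$ because of (9). The function is therefore nonnegative, and its mean is $1$. We use it as a density for $(\omega,\omega')$. By (8), $\bar f+e^{-vd}p/(576d^{12})$ is realizable. By (7),
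$$B(m)+\frac{e^{-vd}}{9216\,d^{12}}\,p(a,b)\quad\text{is realizable}. \tag{10}$$

**Step 5: series.** Now let $p$ be as in the theorem. Evenness and $p(0,0)=0$ give
$$p=\sum_{\mathbf k\ne0}2\hat p(\mathbf k)\,p_{\mathbf k},\qquad p_{\mathbf k}=\tfrac12\big(\mathsf T_{|k_1|}(1-2a)\,\mathsf T_{|k_2|}(1-2b)-1\big).$$
Apply (10) to $\operatorname{sign}(\hat p(\mathbf k))\,p_{\mathbf k}$ with $d=|\mathbf k|$. Mix the results with weights $18432\,|\mathbf k|^{12}e^{v|\mathbf k|}|\hat p(\mathbf k)|$. These weights sum to less than $1$, and we give the remaining weight to $B$. The mixture is $B+p$. ∎

## D Proof of Theorem 3

Let $v=4/(\sqrt\eta-1)$, and assume $v\le1$. Put $\varepsilon'=\varepsilon/4$. Choose $\delta>0$ so that
$$\gamma':=\pi(\pi-\alpha-3\delta)/8>\gamma.$$
The parameters $\beta$ and $r$ below are also fixed before $\eta$ tends to infinity.

**Step 1: an analytic cutoff.** On the strip $|\operatorname{Im}\theta|<v$, define
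$$\Sigma(\theta)=\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(\theta-2\pi j)}{2v},\qquad H^0_\eta(\theta)=\exp\Big(-e^{\pi(\pi-2\delta)/(2v)}\,\Sigma(\theta)\Big).$$
Every summand has positive real part in the strip. Thus $H_\eta^0$ is even, $2\pi$-periodic, analytic and bounded by $1$ there. Shifting the contour shows that its $j$-th Fourier coefficient has modulus at most $e^{-v|j|}$.

For real $\theta$, let $\langle\theta\rangle$ be its distance to $2\pi\mathbb Z$. Since $e^{-|x|}\le\operatorname{sech}x\le2e^{-|x|}$,
$$e^{-\pi\langle\theta\rangle/(2v)}\le\Sigma(\theta)\le5e^{-\pi\langle\theta\rangle/(2v)}. \tag{11}$$
As $\eta\to\infty$, $H_\eta^0$ therefore converges almost everywhere to $H_\infty^0=\mathbf 1\{\langle\theta\rangle>\pi-2\delta\}$.

Fix a smooth even probability density $\rho$ supported in $[-\delta,\delta]$. For finite or infinite $\eta$, set
$$H_\eta=H_\eta^0*\rho,\qquad\chi_\eta=H_\eta(\varphi-\varphi')\,H_\eta(\varphi+\varphi').$$
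The function $\chi_\eta$ is even in each angle, so it is a function of $(a,b)$. It has three properties.

(a) By (11), $0\le\chi_\eta\le\exp(-e^{\gamma'(\sqrt\eta-1)})$ on $\mathcal B_\alpha$.

(b) It converges uniformly to $\chi_\infty$, which is smooth in the angles and equals $1$ when $(\pi-\varphi)+\varphi'\le\delta$. We fix $\beta\in(0,1/10)$ such that $\chi_\infty=1$ on the corner $\mathcal C=\{a\ge1-\beta,\ b\le5\beta\}$.

(c) Uniformly in $\eta$, we have $e^{v|\mathbf k|}|\hat\chi_\eta(\mathbf k)|=O((1+|\mathbf k|)^{-16})$.

To check (c), note that the frequencies of $\chi_\eta$ are $\mathbf k=(i+j,\,j-i)$, with coefficients $\hat H_\eta(i)\hat H_\eta(j)$, and that $|\mathbf k|=|i|+|j|$. The coefficients of $H_\eta^0$ supply the factor $e^{-v|\mathbf k|}$, and those of $\rho$ decay faster than any power.

**Step 2: an instance that nearly hides $T$.** Consider the increasing Boolean function on $2r$ bits that equals $1$ when more than $(\frac12+\beta)r$ of the first $r$ bits are on, or when all of the last $r$ bits are on. Take $G_\eta$ from Lemma 3. Substitute $r$ independent uniform layers from $[L]$, followed by $r$ independent uniform layers from $T$, and average.

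This gives a realizable polynomial $f_\eta(a,b)$ of degree at most $2r$, independent of $N$. Put
$$\Phi(m)=\Pr\big[\mathrm{Bin}(r,m)\le(\tfrac12+\beta)r\big],\qquad E_\eta=f_\eta-\Phi(m).$$
Then $|E_\eta|\le1$ and $E_\eta(0,0)=0$. As $\eta\to\infty$, the coefficients of $E_\eta$ converge to those of $E_\infty=-a^r\Phi(m)$.

We claim that $\|E_\infty(1-\chi_\infty)\|_0\to0$ as $r\to\infty$. Outside $\mathcal C$, either $a<1-\beta$ or $m>\frac12+2\beta$. The derivative formula for Bernstein polynomials gives
$$|\Phi^{(j)}(m)|\le(2r)^j\Pr\big[\mathrm{Bin}(r-j,m)\le(\tfrac12+\beta)r\big].$$
All derivatives of $a^r$ and $\Phi$ of order at most $16$ are polynomially bounded in $r$. Those of $a^r$ are exponentially small in the first case. By Hoeffding's inequality, those of $\Phi$ are exponentially small in the second case. Since $1-\chi_\infty$ vanishes on $\mathcal C$, the product $E_\infty(1-\chi_\infty)$ tends to zero in $C^{16}$ as a function of the angles. The $C^{16}$ norm controls $\|\cdot\|_0$, which proves the claim.

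Fix $r$ so large that
$$\|E_\infty(1-\chi_\infty)\|_0\le10^{-6}\varepsilon',\qquad\Phi(1/2)\ge1-\varepsilon'.$$
The functions $E_\eta$ have bounded Fourier coefficients supported on a fixed finite set. The bound in (c) therefore also holds for $E_\eta(1-\chi_\eta)$. Each Fourier coefficient of this function converges as $\eta\to\infty$, and $v\to0$. By dominated convergence, for all large $\eta$,
$$\|E_\eta(1-\chi_\eta)\|_v\le2\cdot10^{-6}\varepsilon'. \tag{12}$$

**Step 3: interpolating the remainder.** Let $L=2N\le e^{\gamma\sqrt\eta}$. Let $J$ be the polynomial of degree at most $N$ in each variable that, on the grid $\{0,1/N,\dots,1\}^2$, equals $E_\eta\chi_\eta$ inside $\mathcal B_\alpha$ and $0$ outside it. In particular, $J(0,0)=0$.

On $[0,1]$, the absolute values of the Lagrange basis polynomials for these nodes sum to at most
$$\sum_{i=0}^N\frac{N^N}{i!\,(N-i)!}\le(2e)^N.$$
Each Fourier coefficient of $J$ is at most $\max|J|$. By (a),
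$$\|J\|_v\le(2N+1)^2(N+1)^{12}e^N(2e)^{2N}\exp\big(-e^{\gamma'(\sqrt\eta-1)}\big)\le\exp\big(21N-e^{\gamma'(\sqrt\eta-1)}\big). \tag{13}$$
Since $\gamma'>\gamma$, this tends to zero uniformly over the allowed values of $N$.

**Step 4: exact cancellation.** Set
$$p=-\frac{1-\varepsilon'}{\varepsilon'}\big(E_\eta(1-\chi_\eta)+J\big).$$
We have $p(0,0)=0$. By (12) and (13), $\|p\|_v\le10^{-5}$ for large $\eta$. Theorem 2 and Lemma 1 show that $f=(1-\varepsilon')f_\eta+\varepsilon'(B+p)$ is realizable. Rearranging,
$$f(a,b)=f_\circ(m)+(1-\varepsilon')(E_\eta\chi_\eta-J),\qquad f_\circ=(1-\varepsilon')\Phi+\varepsilon'B. \tag{14}$$
For large $\eta$, this function has the following properties.

- At every grid point in $\mathcal B_\alpha$, we have $f(a,b)=f_\circ(m)$ exactly.
- For $m\le1/2$, we have $f_\circ(m)\ge(1-\varepsilon')^2\ge1-\varepsilon/2$.
- Since $E_\eta\chi_\eta\to-\Phi(1/2)$ at $(1,0)$, we have $f(1,0)\le\varepsilon'+o(1)\le\varepsilon/2$.

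**Step 5: proof of (i).** For each $T$, let $F_T(C)=f(a,b)$. By Lemma 1, all these functions can be represented with the same kernels and with unit labels $\mathbf Y_T$. The third property gives $F_T(T)\le\varepsilon$.

Fix the random bits of an algorithm, and run it with the answers $f_\circ(|C|/L)$. This determines at most $Q$ queries and one output, none of which depends on $T$. If all these sets lie in the band for $T$, the run on $F_T$ is identical, and its output satisfies $F_T(C)\ge1-\varepsilon$. Lemma 4 and a union bound give (3).

**Step 6: proof of (ii).** Repeat Step 4 with $J=0$. This gives a continuous realizable function $f^*$ that does not depend on $N$. For large $\eta$, we have $f^*(1,0)\le\varepsilon/2$ and $\tau\le\varepsilon/2$. By (a) and (14), we also have $|f^*-f_\circ|\le\tau/3$ throughout $\mathcal B_\alpha$.

Choose $N_0$ so that the Bernstein polynomial of $f^*$ of order $(N_0,N_0)$ is uniformly within $\tau/3$ of $f^*$. Fix one realization of $f^*$ on $2N_0$ layers, with the first $N_0$ as the hidden set. Neither choice depends on $L$.

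Draw $M$ independent uniform tuples from $[L]^{2N_0}$. Substitute each tuple into the fixed realization, and take the direct sum of the resulting kernels. Let $\mathbf Y_T$ give equal weight to the blocks whose tuple lies in $T^{N_0}\times([L]\setminus T)^{N_0}$, and zero weight to the others.

Fix $T$ and $C$. The number of such blocks is at least $4^{-N_0}M/2$, except with probability $e^{-\Omega(M)}$. Conditionally on which blocks they are, $F_T(C)$ is an average of independent variables in $[0,1]$, whose mean is the Bernstein polynomial at $(a,b)$. By Hoeffding's inequality, it is within $\tau/3$ of that mean, except with probability $2e^{-\Omega(M)}$. The implied constants do not depend on $L$.

There are at most $4^L$ pairs $(T,C)$. Hence some choice of $M=O(L)$ tuples satisfies $|F_T(C)-f^*(a,b)|\le2\tau/3$ for all of them. The dimension is $O(L)$, and $F_T(T)\le\varepsilon$. On the band, $f_\circ(m)$ is within $\tau$ of $F_T(C)$, so it is a permitted answer. The argument of Step 5 now applies. ∎

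## E Proof of Theorem 4

Theorem 1 gives
$$\ln\ln Q\le\frac{\pi^2}8\sqrt\eta+O(\ln\eta+\ln\ln L),$$
and $Q\le2^L$ gives $\ln\ln Q\le\ln L$.

For the lower bound, apply Theorem 3(i) with tolerance $\varepsilon_1=(1-\varepsilon)/3$. Use $L'$ layers, where $L'$ is the largest even integer not exceeding $\min\{L,e^{\gamma\sqrt\eta}\}$. Give the remaining layers zero kernels, and set the budget to $L'/2$. A successful selection has $F_T(C)\le\varepsilon_1+\varepsilon<1-\varepsilon_1$. By (3),
$$\log_2Q\ge\big(1-\cos(\alpha/2)\big)L'-O(\ln L'). \tag{15}$$
Every fixed $\gamma<\pi^2/8$ is allowed for some $\alpha>0$. For each such $\gamma$, (15) gives $\ln\ln Q\ge\min\{\gamma\sqrt\eta,\ln L\}-O(1)$. This proves the main formula and the case $\vartheta\le1$.

For $\vartheta>1$, take $\gamma=\pi^2/(8\vartheta)$, so that $e^{\gamma\sqrt\eta}=L$. Every $\alpha<\pi(1-1/\vartheta)$ is then allowed, and (15) gives the second case. The third case follows from the second, because $Q$ is nondecreasing in $\eta$. ∎

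## F Proof of Theorem 5

**Upper bound.** We use $s$, $q$ and (6) from Appendix B. Put $t(\zeta)=4\zeta/(\eta(1-\zeta)^2)$, so that $t(q)=1$. For $z\in[0,\eta]$ and $0\le\zeta<1$,
$$\frac1{1+t(\zeta)z}=(1-\zeta)^2\sum_{j\ge0}\mathsf U_j(1-2z/\eta)\,\zeta^j.$$
Since $|\mathsf U_j|\le j+1$ on $[-1,1]$, it follows that
$$\frac{F(C,t(\zeta))}{(1-\zeta)^4}=\sum_{j\ge0}b_j(C)\zeta^j,\qquad|b_j(C)|\le c\binom{j+3}3. \tag{16}$$
Each $b_j$ is a polynomial of degree at most $j$ in the indicator vector of $C$. At $\zeta=q$,
$$\Big|F(C)-(1-q)^4\sum_{j\le d}b_j(C)q^j\Big|\le c\,q^{d/2}\frac{(1-q)^4}{(1-\sqrt q)^4}\le16c\,e^{-d/s}\le\frac\varepsilon4.$$

For every $C$ with $|C|\le d$, evaluate the left side of (16) at $\zeta=h,2h,\dots,(d+1)h$ and interpolate. This recovers $b_0(C),\dots,b_d(C)$ with error $O(h)$, uniformly over all instances satisfying (1). By Möbius inversion, the values of $b_j$ on all subsets are fixed linear combinations of its values on subsets of size at most $d$. For sufficiently small $h$, depending only on $L,\eta,c,\varepsilon$, the additional error is at most $\varepsilon/4$.

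**Converse.** Let $\mathbf e_0,\dots,\mathbf e_r$ be orthonormal. Take $\mathbf A=\mathbf I$, $\mathbf Y=\mathbf e_0$ and $\xi^2=2/\sqrt\eta\le1$. Put $\mathbf z_0=\xi\mathbf e_0$ and $\mathbf z_i=\mathbf e_i$ for $0<i<r$. We compare the two instances given by $\mathbf z_r=0$ and by $\mathbf z_r=\mathbf e_r$. In both, set
$$\mathbf S_i=\frac\eta4(\mathbf z_{i-1}-\mathbf z_i)(\mathbf z_{i-1}-\mathbf z_i)^\top\qquad(1\le i\le r),$$
and give the other layers zero kernels. The kernels sum to at most $\eta\mathbf I$. After taking a direct sum, the two instances differ only in their labels.

Suppose that $|C|<r$, and let $i\le r$ be the first layer missing from $C$. The span of $\mathbf e_0,\dots,\mathbf e_{i-1}$ is invariant under $\mathbf S_C$, and the two instances agree on it. They therefore have the same $F(C,t)$ for every $t$.

In the first instance, $\mathbf Y=\sum_iw_i\frac{\sqrt\eta}2(\mathbf z_{i-1}-\mathbf z_i)$ with $w_i=2/(\xi\sqrt\eta)$. The variational formula for ridge regression gives
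$$F([r])\le\mathbf Y^\top(\mathbf I+\mathbf S_{[r]})^{-1}\mathbf Y\le\sum_iw_i^2=2r/\sqrt\eta.$$
In the second instance, $\mathbf e_0+\xi\sum_{i=1}^r\mathbf e_i$ lies in $\ker\mathbf S_{[r]}$, so
$$F([r])\ge1/(1+r\xi^2)\ge1-2r/\sqrt\eta.$$
The two values differ by more than $\varepsilon$, so no prediction is within $\varepsilon/2$ of both. ∎

## G Discussion of Assumptions

- **The definition of $\eta$.** The condition $\mathbf S_{[L]}\preceq\eta\mathbf K$ of [1] implies the second part of (1), so our upper bounds apply under it. In the lower bounds, we may take $\mathbf K=k_0\mathbf I$ for any $k_0\ge0$ and multiply the candidate kernels by $k_0+\sigma$. This preserves every risk ratio. For $k_0>0$, the two definitions differ by the factor $1+\sigma/k_0$, which can be arbitrarily close to $1$.

- **Linearization.** Our kernels are the layer-wise NTKs of the model with outputs $\mathbf K^{1/2}\boldsymbol\theta^0+\sum_l\mathbf S_l^{1/2}\boldsymbol\theta^l$. This model equals its linearization, so better linearization bounds cannot remove the obstruction.

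- **Sample size.** By (6), each $F(C)$ is a known linear functional of $\mathbf u\mathbf u^\top$. Hence $n(n+1)/2$ well-chosen exact evaluations determine $F$. Any exponential lower bound with known kernels and exact answers, including Theorem 3(i), therefore needs exponentially many samples. Theorem 3(ii) needs only $O(L)$ samples, although its constant depends on $\eta$ and is very large.

- **Precision and running time.** Theorems 1 and 5 count exact evaluations. Both predictors amplify errors in the answers, and minimizing the predicted risk may still be computationally hard. Theorem 3(ii) shows that at fixed regularization some amplification is unavoidable. For every $\gamma<\pi^2/8$ and large $\eta$, answers accurate to $\exp(-e^{\gamma\sqrt\eta})$ still leave $2^{\Omega(L)}$ evaluations necessary.
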